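# The pilot was not the certificate

Claude

*Autonomous unpublished manuscript*

**All-input gate support of deep random ReLU networks: a threshold at depth $n^{1/3}$ and $n^{4/3}$ switching gates in total**

| DECISION BOUNDARY VANISHES | SWITCHING GATES, ALL DEPTHS | LAST SWITCHING LAYER |
|---|---|---|
| depth $n^{1/3+o(1)}$ | $n^{4/3+o(1)}$ | $n^{1+o(1)}$ |

## Abstract

Consider a bias-free ReLU network with independent Gaussian weights, whose input dimension and width both equal $n$. A gate *switches* if its preactivation takes both signs somewhere on $\mathbb R^n$. Every other gate can be replaced by a linear map without changing the function. We determine the number of switching gates up to factors $n^{o(1)}$, with probability tending to one as $n\to\infty$.

At depth $n^\beta$, every gate switches if $\beta<1/3$. If $1/3\le\beta<1$, then $n^{3(1-\beta)/2+o(1)}$ gates switch. None switches beyond depth $Cn\log n$, so even an infinitely deep network has only $n^{4/3+o(1)}$ nonlinear gates. For $0<\beta<1$, a fixed pilot of polynomial size witnesses a vanishing fraction of the switching gates at depth $n^\beta$.

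The same law gives the depth threshold for adversarial examples. Below depth $n^{1/3-\epsilon}$, a random readout changes sign within distance $n^{-1/2+\epsilon}$ of any fixed unit input. Above depth $n^{1/3+\epsilon}$, it changes sign nowhere.

**Central contribution.** We follow the image of the entire input space at finite width. An exact comparison shows that a ReLU layer cannot increase its expected Gaussian width. Products of layers make the image nearly low-dimensional, and low dimension forces the comparison to be strict.

**Claim boundary.** The results are asymptotic and concern untrained networks. They count switching gates but give no efficient method for listing them.

## 1. What was left open

Let $W_1,W_2,\dots$ be independent standard Gaussian $n\times n$ matrices. Put $\sigma=\mathrm{ReLU}$, $\kappa=\sqrt{2/n}$, and

$$x_0=x,\qquad x_\ell=\kappa\,\sigma(W_\ell x_{\ell-1}),\qquad \mathcal C_\ell=\{x_\ell:x\in\mathbb R^n\}. \tag{1}$$

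Let $N_\ell$ be the number of switching gates in layer $\ell$.

The estimator of ely2sh [1] addresses the mean-estimation problem of [2] by deleting units that a small pilot almost never sees firing. Its design rule treats observed gate support as a certificate that work is absent. Three questions follow:

1. How many gates are really linear, on every input?
2. How far is a pilot's count from the true count?
3. Is the total amount of nonlinearity polynomially bounded as depth grows?

The angle between two fixed inputs is well understood [3–6]. It is about $3\pi/\ell$ for $1\ll\ell\ll n$. The uniform collapse results we know [6, 7] need a width much larger than the dimension being covered. When the two are equal, a union bound over inputs fails. The network does eventually die [8], but the elementary bound on that event needs exponential depth. We know of no earlier proof that $\mathcal C_\ell$ collapses at polynomial depth.

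Non-switching gates are used for exact compression in [9]. Adversarial examples at constant depth are established in [7, 10], and [7] shows that some restriction on depth is necessary.

### 1.1 Results

**Theorem 1**

**All-input gate-support law.** *Fix $0<\beta<1$ and let $\ell=\lfloor n^\beta\rfloor$. For the network (1), the following hold with probability tending to one.*

*(a) If $\beta<1/3$, then $N_\ell=n$. If $\beta\ge1/3$, then $N_\ell=n^{3(1-\beta)/2+o(1)}$.*

*(b) The angular diameter of $\mathcal C_\ell$ is at most $n^{-\beta+o(1)}$.*

*(c) $\sum_{j\ge1}N_j=n^{4/3+o(1)}$, and $N_j=0$ for all $j\ge Cn\log n$.*

**Corollary 2**

**Depth threshold for a decision boundary.** *Fix $\epsilon>0$ and a unit input $u$. Let $g$ be an independent standard Gaussian vector. With probability tending to one:*

- *if $L\le n^{1/3-\epsilon}$, the readout $\langle g,x_L\rangle$ takes both signs within distance $n^{-1/2+\epsilon}$ of $u$;*
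- *if $L\ge n^{1/3+\epsilon}$, it does not take both signs on $\mathbb R^n$.*

The exponent has a short interpretation. At depth $\ell$ the image has radius about $1/\ell$ and effective dimension about $n/\ell$. Its Gaussian width is then $\sqrt n\,\ell^{-3/2}$, which crosses one at $\ell=n^{1/3}$.

### 1.2 Notation and standard tools

Write $\Lambda=\log n$, and $A\lesssim B$ for $A\le\Lambda^CB$. The vectors $g,G,Z$ are independent and standard Gaussian unless stated otherwise. The history through layer $t$ is $\mathcal F_t$.

An event is *overwhelming* if it fails with probability smaller than every power of $n$. Whenever we discard such a failure inside an expectation, the integrand has polynomially bounded second moment. We omit the resulting negligible term.

For a bounded family of vectors $v=(v(x))$, put

$$w(v)=\mathbb E_g\sup_x\langle g,v(x)\rangle,\qquad r(v)=\sup_x|v(x)|.$$

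If the family contains zero, then $r\le\sqrt{2\pi}\,w$, and $\sup|\langle g,v\rangle|\lesssim w$ overwhelmingly.

We use Gaussian concentration, the inequalities of Bernstein and Dudley, and three facts that hold with any bounded offset $\varphi(x)$ [11, 12]:

- Adding an independent centered field cannot decrease an expected supremum.
- If a centered Gaussian field $X$ has smaller increment variances than another, $Y$, then $\mathbb E\sup(\varphi+X)\le\mathbb E\sup(\varphi+Y)$ (Sudakov–Fernique).
- For independent signs $\varepsilon_i$ and $L_i$-Lipschitz functions $f_i$, we have $\mathbb E\sup[\varphi+\sum\varepsilon_if_i(h(x))]\le\mathbb E\sup[\varphi+\sum\varepsilon_iL_ih(x)]$ (contraction).

## 2. Comparison mechanism

### 2.1 A ReLU layer is dominated by a masked linear layer

At a single input, ReLU gates act like independent fair masks [13]. A variant of the proof of the contraction principle turns this into an inequality over all inputs.

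**Lemma 3.** *Let $W_i$ be standard Gaussian vectors, $\varepsilon_i$ symmetric scalars, and $b_i$ fair bits, all independent. On any bounded set, and with any offset,*

$$\sup_x\Big[\varphi(x)+\sum_i\varepsilon_i\sigma(\langle W_i,x\rangle)\Big]\ \le_{\rm st}\ \sup_x\Big[\varphi(x)+\sum_ib_i\varepsilon_i\langle W_i,x\rangle\Big],$$

*where $\le_{\rm st}$ denotes stochastic domination.*

*Proof.* Replace one gate at a time, absorbing the others into $\varphi$. Put $Y=\varepsilon_i\langle W_i,x\rangle$. Negating both $\varepsilon_i$ and $W_i$ preserves $Y$. Thus, given $Y$, the gate contributes $\max(Y,0)$ or $\min(Y,0)$ with equal probability. The masked gate contributes $Y$ or $0$. Finally,

$$\begin{aligned}\sup\max(\varphi,\varphi+Y)&=\max\{\sup\varphi,\sup(\varphi+Y)\},\\ \sup\min(\varphi,\varphi+Y)&\le\min\{\sup\varphi,\sup(\varphi+Y)\}.\qquad∎\end{aligned} \tag{2}$$

Let $p(\mathcal C)$ be the probability that $\langle g,\cdot\rangle$ takes both signs on a cone $\mathcal C$, and put $p_\ell=p(\mathcal C_\ell)$. Given $\mathcal F_\ell$, the count $N_{\ell+1}$ is binomial with parameters $n,p_\ell$.

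**Lemma 4.** *(a) From any initial cone, $p_\ell$ is a supermartingale.*

*(b) Suppose $\mathcal C$ consists of the rays through $u+v(x)$, where $v(x)\perp u$, the family contains zero, and $1/2\le|u|\le2$. Then*

$$p\asymp\min(1,w),\qquad p=\sqrt{2/\pi}\,\frac{w}{|u|}\,(1+O(w^2)).$$

*If also $r\le3$, then $1-p\le Ce^{-cw^2}$.*

*Proof.* (a) On a nonzero cone, $\langle g,\cdot\rangle\le0$ everywhere with probability $(1-p)/2$. Apply Lemma 3 at level zero, on the cone's intersection with the unit ball. One layer later this event has probability at least $(1-2^{-n})(1-p)/2+2^{-n}$. The new cone is zero with probability at most $2^{-n}$. Hence $\mathbb Ep'\le(1-2^{-n})p$.

(b) By symmetry, $p=\mathbb P(|\langle g,u\rangle|<M)$, where $M=\sup\langle g,v\rangle$ is independent of $\langle g,u\rangle$. We have $\mathbb EM=w$ and $\mathbb EM^3\le Cw^3$. The three claims follow from the Paley–Zygmund inequality, Taylor expansion and Gaussian concentration. ∎

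### 2.2 Lipschitz observables

**Lemma 5.** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz and let $W$ be a standard Gaussian matrix. Then*

$$\mathbb E\sup[\varphi+f(Wv)]\le\mathbb E\sup[\varphi+f(|v|Z)+L\langle G,v\rangle]. \tag{3}$$

*If the family contains zero, then overwhelmingly*

$$\sup\big|f(Wv)-\mathbb E_Zf(|v|Z)\big|\le C\Lambda Lw(v). \tag{4}$$

*Proof.* Write $f(Wv)=\sup_y\inf_{|\lambda|=L}[f(y)+\langle\lambda,Wv-y\rangle]$. With $\zeta$ standard normal, compare the fields

$$\langle\lambda,Wv\rangle+L\zeta|v|\qquad\text{and}\qquad|v|\langle\lambda,Z\rangle+L\langle G,v\rangle.$$

Their covariances differ by $(L^2-\langle\lambda,\lambda'\rangle)(|v||v'|-\langle v,v'\rangle)$. This is nonnegative and vanishes when $v=v'$. Under these conditions, Gordon's theorem [14] says that the sup-inf of the first field, with any offset, is stochastically smaller. Dropping $\zeta$ by Jensen's inequality gives (3).

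For (4), round each $|v|$ down to a multiple of $r/n$. This changes $f$ by at most $L\|W\|r/n$ and does not increase the width. Apply (3) to $\pm f$ on each shell. Each supremum is $Lr$-Lipschitz in $W$, so Gaussian concentration finishes the proof. ∎

## 3. The whole space enters a narrow cone

Fix $0<\eta\le10^{-3}$ and put $\vartheta=n^\eta$. This section uses Gordon's theorem as in the Wasserstein bound of [15].

**Proposition 6.** *At a deterministic depth of at most $\vartheta^{92}$, with probability $1-o(1)$, the image lies in a cone as in Lemma 4(b) with $|u|=1$, $r\le2$ and $w\le\vartheta^{-90}\sqrt n/\Lambda$.*

*Proof.* Put $f(y)=\langle g,\sigma(y)\rangle_+/|\sigma(y)|$, with value zero when $\sigma(y)=0$. Write $\|\cdot\|=|\cdot|/\sqrt n$ and

$$m=f(y)/\sqrt n,\qquad \nu=\|\sigma(y)\|,\qquad s=\|y-Z\|,\qquad\lambda=\vartheta^{-91}.$$

We claim that overwhelmingly, for every $y$,

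$$m-(1-\lambda)s\le C\lambda^2. \tag{5}$$

Always $m\le\|g_+\|=2^{-1/2}+o(1)$, so we may assume $s\le0.8$. Then $\nu\le2$. Fix a small constant $\epsilon_0$.

Suppose $m\ge2^{-1/2}-\epsilon_0$. Then $\|\sigma(y)/\nu-\sqrt2g_+\|\le C\sqrt{\epsilon_0}$. In particular, $y_i>0$ at all but a small fraction of the indices with $g_i>0$. Therefore

$$s^2\ge\|\sigma(y)-Z_+\|^2+\|Z_-\mathbf 1_{y>0}\|^2\ge\Big(\frac12-\frac1{2\pi^2}\Big)+\frac14-o_{\epsilon_0}(1)>0.64,$$

a contradiction. So $m<2^{-1/2}-\epsilon_0$, and (5) holds unless $s<2^{-1/2}-\epsilon_0/2$. In that remaining case $\nu\ge\epsilon_0/3$.

For $A,B\ge0$, minimizing on each half-line gives

$$\min_{y_i}\big[(y_i-Z_i)^2+A\sigma(y_i)^2-2Bg_i\sigma(y_i)\big]=Z_i^2-\max\Big\{\frac{(Z_i+Bg_i)_+^2}{1+A},\,(Z_i)_-^2\Big\}.$$

Write the maximum as a sum minus a minimum. For bounded $A,B$, the minimum has mean at least $cB^3$, from the event $g_i\ge1$, $-2B/3\le Z_i\le-B/3$. Bernstein's inequality on a grid of $(A,B)$ now gives, uniformly for bounded $A,B$,

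$$s^2+A\nu^2-2Bm\nu\ge\frac{A-B^2}{2(1+A)}+cB^3-\frac{\Lambda^C}{\sqrt n}.$$

Choose $A=2m^2/(1-2m^2)$ and $B=2m\nu(1+A)$. Then $s^2\ge m^2+cm^3-\Lambda^Cn^{-1/2}$. Hence $s\ge m+cm^2-\Lambda^Cn^{-1/4}$, which proves (5).

Let $w_\ell^+$ be the width of the intersection of $\mathcal C_\ell$ with the unit ball. Apply (3), on the unit vectors of $\mathcal C_\ell$, to the Lipschitz majorant $\sup_y[f(y)-(1-\lambda)|y-\cdot|]$. By (5),

$$\mathbb Ew^+_{\ell+1}\le(1-\lambda)\mathbb Ew^+_\ell+C\lambda^2\sqrt n.$$

Thus $\mathbb Ew_\ell^+\le C\lambda\sqrt n$ for $\ell\ge\Lambda/\lambda$.

Take one more layer and apply (4) to $\sum_i\sigma(y_i)$ and $|\sigma(y)|$. With probability $1-o(1)$, every nonzero image vector has cosine $\pi^{-1/2}+o(1)$ with $u=(1,\dots,1)/\sqrt n$. Add this ray to the cone and rescale each vector to the form $u+v$. Then $r\le2$ and $w\le2w^+$, and Markov's inequality completes the proof. ∎

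## 4. Coordinates around one trajectory

Given $u$ and the next matrix $W$, put

$$a=Wu,\qquad D=\operatorname{diag}(\mathbf 1_{a_i>0}),\qquad d(y)=\sigma(a+y)-\sigma(a)=Dy+\psi(y).$$

The kink term $\psi_i$ is 1-Lipschitz and vanishes unless $|y_i|>|a_i|$. The restriction of $W$ to $u^\perp$ is independent of $a$.

Let $u'=\kappa\sigma(a)$, and let $P$ project onto $u'^\perp$. The ray through $u+v$ maps to the ray through $u'+v'$, where

$$v'=\frac{\kappa Pd(Wv)}\alpha,\qquad\alpha=1+\frac{\langle\sigma(a),d(Wv)\rangle}{|\sigma(a)|^2}. \tag{6}$$

Write $w_t=w(v_t)$ and $r_t=r(v_t)$.

The argument runs in *stages*. A stage has a parameter $\vartheta^{32}n^{-3/2}\le\omega\le\vartheta^{-90}$ and scales

$$\bar w=\omega\sqrt n,\qquad\rho=\vartheta\omega^{2/3},\qquad T_1=\lfloor\vartheta^{-6}/\rho\rfloor,\qquad T_2=\lfloor T_1/\vartheta\rfloor,\qquad\gamma=\vartheta^{-26}.$$

It starts with $|u|=1$, $r\le2$ and $w\le\bar w/\Lambda$. It lasts at most $\vartheta^{20}\omega^{-2/3}\le n/\vartheta$ layers.

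Call $\kappa^2\chi^2_m$, with $m\sim\mathrm{Bin}(n,1/2)$, a *layer factor*. It has mean one. By Bernstein's inequality, a product of at most $n/\vartheta$ independent layer factors is overwhelmingly $1+o(1)$. The same holds with $m-1$ in place of $m$. In particular, $|u_t|=1+o(1)$ throughout a stage.

**Lemma 7.** *If $w\le\bar w$, $r\le3$ and $1/2\le|u|\le2$, then overwhelmingly, for the whole family,*

$$-\Lambda^C\omega\le\alpha-1\lesssim\omega+r^3,\qquad r'\le r-cr^2+\Lambda^C\omega. \tag{7}$$

*Proof.* Put $J(h)=|u|^2(h/|u|-\arctan(h/|u|))\asymp h^3$. The arc-cosine formula [3] gives

$$\mathbb E\,\sigma(a_i)d_i(hZ)=\frac{J(h)}{2\pi},\qquad2\,\mathbb E\,d_i(hZ)^2=h^2-\frac{2J(h)}\pi. \tag{8}$$

Condition on $a$ and apply (4) to $\langle\sigma(a),d(y)\rangle/|\sigma(a)|$ and $|d(y)|$. Then apply Bernstein's inequality in $a$, on a grid of $h\le r$. The errors in $\alpha$ and $\kappa|d|$ are $\lesssim\omega+r/\sqrt n\lesssim\omega$. ∎

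We *kill* the stage when $w>\bar w$, when $|u|\notin[1/2,2]$, or when (7) fails. From then on $u$ is a unit vector and all other vectors are zero. Lemma 3 and the lower bound on $\alpha$ give

$$\mathbb E[w_{t+1}\mid\mathcal F_t]\le(1+\Lambda^C\omega)w_t. \tag{9}$$

This also holds if the first value exceeding $\bar w$ is retained. The stage length times $\omega$ is at most $\vartheta^{-10}$. The maximal inequality therefore bounds the probability of killing by $O(1/\Lambda)$.

By (7), after $\omega^{-1/2}$ layers we have $r\lesssim\sqrt\omega$ and $|\alpha-1|\lesssim\omega$. Call such times *settled*. If $r_0\le\rho$, every time is settled.

## 5. Short windows are nearly linear

From a chosen time, split $v=z+e$, with both parts orthogonal to $u$, both zero at the reference index, and $r(z)\le3$. Evolve $z$ with frozen gates:

$$z'=\kappa PDWz,\qquad e'=v'-z'.$$

We control the radius of $v$ and the width of $e$ with one functional. Let $(g_1,g_2)$ have independent Gaussian coordinate pairs with $2\times2$ covariance $\Sigma$. Define

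$$\Psi_t(\Sigma,\mu)=\mathbb E_{g_1,g_2}\sup\big[\langle g_1,v_t\rangle+\langle g_2,e_t\rangle+\mu|v_t|^2\big].$$

### 5.1 One layer

**Lemma 8.** *Let $t$ be settled and put $\tau=r_t+\rho$. Suppose $\operatorname{tr}\Sigma\le4$ and $0\le\mu\le n^3$. Suppose each coordinate of $g_1$ has conditional variance at least $s^2/2$ given $g_2$, where $1/n\le s\le1$. Then*

$$\mathbb E[\Psi_{t+1}(\Sigma,\mu)\mid\mathcal F_t]\le\mathbb E_{\Sigma',\mu'}\Psi_t(\Sigma',\mu')+\Lambda^C\Big[\Big(\tau+\frac{\mu^2\tau^2}n\Big)\frac{\bar w}s+\mu(\rho^3+\omega\tau^2)\Big]. \tag{10}$$

*Here $\Sigma'$ is the Gram matrix of $(\kappa Dg_1,\kappa Dg_2)$ and $\mu'=\mu(\kappa^2|DZ|^2-c\rho)_+$. Their joint law does not depend on $\mathcal F_t$.*

*Proof.* **Normalization.** Removing $\alpha$ costs $\lesssim\omega(\bar w+\mu\tau^2)$. Removing $P$ and the killing can only increase the expectation. It remains to bound the expected supremum of

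$$\kappa\langle Dg_1,Wv\rangle+\kappa\langle Dg_2,We\rangle+f(Wv),\qquad f(y)=\kappa\langle g_1+g_2,\psi(y)\rangle+\mu\kappa^2|d(y)|^2.$$

Condition on $a,g_1,g_2$. The first two terms then form the Gaussian field in $\Psi_t(\Sigma',\cdot)$.

**Few kinks.** Let $\mathcal Y$ be the convex set of points within distance $\Lambda^2\bar w$ of the cube $[-\Lambda\tau,\Lambda\tau]^n$. By (4), it overwhelmingly contains every $Wv$. It also contains every $|v|Z$.

If $y\in\mathcal Y$ and $|y_i|>|a_i|$, then $|a_i|\le2\Lambda\tau$ or $|y_i|>2\Lambda\tau$. Since $\omega^2\le\tau^3$, there are $\lesssim n\tau+\bar w^2/\tau^2\lesssim n\tau$ such indices. The sum of $|y_i|$ over them is $\lesssim n\tau^2$. Hence $f$ is $L$-Lipschitz on $\mathcal Y$, with

$$L^2\lesssim\tau+\mu^2\tau^2/n.$$

**Decoupling.** Let $Q$ project onto the span of $Dg_1,Dg_2$. Form $\widetilde W$ from $W$ by resampling $QW$, so that $\widetilde W$ is independent of the two linear terms. Put $y=Wv$ and $\tilde y=\widetilde Wv$. Both lie in $\mathcal Y$ overwhelmingly.

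The range of $Q$ has an orthonormal basis with entries $\lesssim n^{-1/2}$. Thus $|Qy|,|Q\tilde y|\lesssim\bar w$ and $\|y-\tilde y\|_\infty\lesssim\omega$, uniformly over the family. The first term of $f$ changes by $\lesssim\kappa n\tau\omega\lesssim\tau\bar w$.

For the second term, $|Dy|^2-|D\tilde y|^2=|Qy|^2-|Q\tilde y|^2\lesssim\bar w^2$. The gradient of $|d(y)|^2-|Dy|^2$ has $\ell_1$ norm $\lesssim n\tau^2$ on $\mathcal Y$. Altogether,

$$f(y)-f(\tilde y)\lesssim\tau\bar w+\mu(\omega^2+\omega\tau^2).$$

**Comparison.** Extend $f$ from $\mathcal Y$ with the same Lipschitz constant. Apply (3), using the linear terms as offset. This replaces $f(\widetilde Wv)$ by $f(|v|Z)+L\langle G,v\rangle$.

The variable $d_i(hZ)^2-D_{ii}h^2Z_i^2$ is at most $h^2Z_i^2$ in size and is nonzero with probability $O(h)$. Since $n\rho\ge\vartheta$, (8) and Bernstein's inequality give, uniformly in $h\le r_t$,

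$$\kappa^2|d(hZ)|^2\le\kappa^2|DZ|^2h^2-ch^3+\rho^3\le(\kappa^2|DZ|^2-c\rho)h^2+C\rho^3.$$

This produces $\mu'$.

Negating coordinate pairs of $(g_1,g_2)$ preserves $\Sigma'$. Apply contraction in those signs to $\kappa\langle g_1+g_2,\psi(|v|Z)\rangle$, and then replace the signs by Gaussians. This bounds the term by $|v|$ times an independent Gaussian of variance

$$\frac\pi2\kappa^2\sum_{|a_i|\le r_t|Z_i|}(g_1+g_2)_i^2Z_i^2\lesssim\tau.$$

By Sudakov–Fernique it can be merged into $L\langle G,v\rangle$.

**Absorption.** Overwhelmingly, the $v$-field in $\Psi_t(\Sigma',\cdot)$ has a component independent of the $e$-field, with standard deviation $\nu\ge s/2$. Adding $L\langle G,v\rangle$ raises $\nu$ to $\sqrt{\nu^2+L^2}\le\nu+L^2/s$. This costs at most $L^2\bar w/s$. ∎

### 5.2 Radius and linearization

**Proposition 9.** *(a) $\mathbb Er_t^2\lesssim\rho^2$ for $t\ge\Lambda^4/\rho$. If $r_0\le\rho$, this holds throughout the stage.*

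*(b) If $t$ is settled and $T\le T_1$, then*

$$\mathbb E[w(e_{t+T})\mid\mathcal F_t]\lesssim w(e_t)+\vartheta^{-3}\bar w+\vartheta^3\bar w\sum_{j=t}^{t+T-1}\mathbb E[r_j+\rho\mid\mathcal F_t]. \tag{11}$$

*Wherever (a) applies, the last term has expectation $\lesssim\vartheta^{-3}\bar w$.*

*Proof.* Iterate (10) backward. The parameters $(\Sigma,\mu)$ follow a Markov chain independent of the network. Each quadratic form of $\Sigma$ is multiplied by a layer factor at each step. Overwhelmingly, $\Sigma$ therefore stays within a factor $1+o(1)$ of its initial value in the positive semidefinite order. Likewise, after $j$ steps $\mu$ has been multiplied by at most $2e^{-c\rho j}$.

For (b), start with $\Sigma=\operatorname{diag}(s^2,1)$, $s=\vartheta^{-3}$ and $\mu=0$. The functional is at least $w(e_{t+T})$. After iteration it is at most $2s\bar w+2w(e_t)$, plus the accumulated errors.

For (a), start with $\Sigma=\operatorname{diag}(1,0)$ and $\mu=\bar w/\rho^2$. Go back $T=\lceil\Lambda^2/\rho\rceil$ steps, after which $\mu$ is negligible. Put $m(t)=1+\max_{j\ge t}\mathbb Er_j^2/\rho^2$, with $j$ ranging over the stage. Dividing by $\bar w$ gives, for settled $t$,

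$$m(t+T)\lesssim\sqrt{m(t)}+\Big(\frac{\omega^2}{\rho^3}+\frac\omega\rho\Big)m(t).$$

Hence $m(t+T)\le m(t)/2+\Lambda^C$. Since $m\le n^3$, $O(\Lambda)$ such windows suffice.

If $r_0\le\rho$, stop the iteration at time zero when necessary. There the functional is at most $4\bar w$, so $m(0)\le m(0)/2+\Lambda^C$. ∎

### 5.3 The frozen map has low rank

The next determinant calculation is classical for Gaussian products [16].

**Lemma 10.** *Let $A_t$ be the frozen map $z_0\mapsto z_t$, and put $k=\lceil\Lambda^2n/T_1\rceil$. Overwhelmingly:*

- *the $k$th singular value of $A_{T_1}$ is smaller than every power of $1/n$;*
- *on any fixed $k$-dimensional subspace of $u^\perp$, every $A_t$ with $t\le T_2$ has norm at most $2$.*

*Proof.* Given $m$ active gates, one layer multiplies the expected squared volume of $k$ vectors by at most $\kappa^{2k}m(m-1)\cdots(m-k+1)$. This has mean $\prod_{j<k}(1-j/n)$. Therefore

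$$\mathbb E\|\wedge^kA_{T_1}\|_F^2\le n^k\exp\big(-T_1k(k-1)/(2n)\big),$$

and Markov's inequality gives the first claim.

A layer factor has $q$th moment at most $e^{Cq^2/n}$ for $1\le q\le cn$. A fixed vector thus grows by a factor $1.2$ with probability at most $e^{-cn/T_2}$. Since $n/T_2\gg k$, a net gives the second claim. ∎

## 6. Why low rank forces a loss of width

The inequality (2) loses most when the maximizer jumps between distant points. We force such jumps by adding a small rough Gaussian offset, which is cheap on a low-dimensional space. Perturbing a field and then integrating by parts is a device from spin-glass theory [17].

**Proposition 11.** *Condition on a settled time, relabeled zero. Suppose $w:=w_0\ge\bar w/\vartheta$. Let $z=z_0$ be the orthogonal projection of $v_0$ onto a subspace $U\subset u^\perp$ of dimension at most $k$. If $\mathbb Ew(e_t)\le w/100$ for all $t\le T_2$, then*

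$$\mathbb Ew_{T_2}\le(1-\gamma)w.$$

*Proof.* Suppose not. By monotone convergence, we may restrict to a finite index set, containing the reference index, on which the conclusion still fails.

**The offset.** Put $\delta=\sqrt\gamma\,w/(\Lambda\sqrt k)$. Let $R_1$ be a standard Gaussian linear function on $U$. Let $R_2$ be a centered Gaussian field on $U$ with covariance $\frac12\delta^2e^{-|z-z'|^2/\delta^2}$. Take them independent of each other and of the network, and set

$$R(x)=\sqrt\gamma\,[R_1(z(x))+200R_2(z(x))].$$

Add arbitrarily small independent Gaussian noise at each index, so that all fields below have densities. Dudley's bound gives $\mathbb E\sup R_2\le C\delta\sqrt{k\Lambda}=o(\sqrt\gamma\,w)$.

**A chain of comparisons.** Let $\xi_t^2$ be a product of $T_2-t$ independent layer factors. For $j=1,2$, put

$$F_t^j=\mathbb E\sup[jR+\xi_t\langle g,v_t\rangle].$$

To pass from $F_{t+1}^j$ to $F_t^j$, remove $\alpha$ and $P$ from (6). Then replace the gates one at a time as in Lemma 3, with $\varepsilon_i=\xi_{t+1}\kappa g_i$. Only the removal of $\alpha$ can decrease the expectation. Its total effect is $\lesssim T_2\omega\bar w=o(\gamma w)$.

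We have $F^j_{T_2}>(1-\gamma)w$ by assumption. Sudakov–Fernique and $\mathbb E\xi_0^2=1$ give $F^j_0\le(1+4\gamma)w$. So every intermediate field has expected supremum between $(1-2\gamma)w$ and $(1+5\gamma)w$. Moreover,

$$\text{the gains from all gate replacements sum to at most }6\gamma w. \tag{12}$$

**The gain from one gate.** Take $j=1$. Fix a layer $t$ and a gate $i\le n/100$, with gates $1,\dots,i$ not yet replaced. Write $v=v_t$. Condition on $\mathcal F_t$, on all scalar coefficients, and on the rows of the first $i-1$ gates.

The replaced gates sum to a linear field $\langle G,v\rangle$ with $G\sim N(0,\nu^2I)$, up to a centered constant. Let $\mathcal A$ be the overwhelming event that $\xi_{t+1},\nu\in[1/2,3/2]$ and $\|A_t|_U\|\le2$. Gains are nonnegative, so we keep only the part with $\mathcal A$ and $1\le g_i\le2$. There $\varepsilon:=\varepsilon_i\asymp n^{-1/2}$. Define

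$$H^s=R+\sum_{l<i}\varepsilon_l\sigma(\langle W_l,u+v\rangle)+\langle G+sW_i,v\rangle,\qquad M(s)=\max H^s,$$

and $\Gamma=M(0)+M(\varepsilon)-2M(\varepsilon/2)\ge0$.

In (2), bound $\min(\varphi,\varphi+Y)$ by $\varphi+Y/2$. The gain is then at least

$$\tfrac14\,\mathbb E\big(\Gamma-|M(\varepsilon)-M(0)+\varepsilon\langle W_i,u\rangle|\big)_+. \tag{13}$$

The maximizer $x^*$ of $H^s$ depends on $W_i$ only through $\widetilde G=G+sW_i$. Given $\widetilde G$,

$$W_i\sim N\Big(\frac{s\widetilde G}{\nu^2+s^2},\ \frac{\nu^2}{\nu^2+s^2}I\Big). \tag{14}$$

Hence the slope $M'(s)=\langle W_i,v(x^*)\rangle$ has size $\lesssim\omega+r_t$ at $s=0,\varepsilon$, overwhelmingly. By convexity it is $o(1)$ on all of $[0,\varepsilon]$. Integrating the independent Gaussian $\langle W_i,u\rangle$ now bounds (13) below by $c\,\mathbb E\Gamma^2/\varepsilon$.

For a pair of indices, let $\Delta$ denote the difference between them. Let $q_s$ be the density of $\Delta H^s$ at zero, multiplied by the conditional probability that the tied pair is maximal.

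At a breakpoint of $M$, the slope jumps by $|\langle W_i,\Delta v\rangle|$. Each breakpoint in $[\varepsilon/3,2\varepsilon/3]$ contributes at least $\varepsilon/3$ times its jump to $\Gamma$. Changing variables to the tie time of each pair introduces one more factor of the jump. By (14), the conditional third absolute moment of the jump is at least $c|\Delta v|^3$. Therefore

$$\frac{\mathbb E\Gamma^2}\varepsilon\ge c\,\varepsilon\int_{\varepsilon/3}^{2\varepsilon/3}\sum_{\rm pairs}q_s|\Delta v|^3\,ds. \tag{15}$$

**The jumps are long.** Fix $g_i$ and the ratio $s/\varepsilon$. Averaging over everything else, write

$$\mathcal T(F)=\mathbb E\Big[\mathbf 1_{\mathcal A}\,(\nu^2+s^2)\sum_{\rm pairs}q_sF\Big].$$

For a centered field $Y$ jointly Gaussian with $H^s$, Gaussian integration by parts gives

$$\mathbb EY(x^*)=\sum_{\rm pairs}q_s\operatorname{Cov}(\Delta Y,\Delta H^s). \tag{16}$$

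Changing the coefficient of one gate changes the expected supremum by $O(\kappa\bar w)=o(\gamma w)$. The bounds on intermediate fields thus give

$$\mathbb E\max H^s\ge(1-3\gamma)w,\qquad\mathbb ER(x^*)\le\mathbb E\max(H^s+R)-\mathbb E\max H^s\le9\gamma w.$$

We use (16) three times. First, $Y=R$ gives

$$\mathcal T\big(|\Delta z|^2+200^2\min(|\Delta z|,\delta)^2\big)\le72w.$$

Second, by Lemma 3 and (9), the first $i-1$ gates have expected supremum at most $0.11w$. Hence $Y=\langle\widetilde G,v\rangle$ gives

$$0.8w\le\mathcal T(|\Delta v|^2)\le3w.$$

Third, take $Y=\langle\widetilde G,v-e_t\rangle$. Since $|\Delta(v-e_t)|\le2|\Delta z|$ on $\mathcal A$,

$$\mathcal T(2|\Delta v||\Delta z|)\ge0.8w-2\,\mathbb Ew(e_t)\ge w/2.$$

For $X,Y\ge0$ and $c_0=1/1440$,

$$2XY\le\frac{X^2}{30}+30\min(Y,\delta)^2+2c_0Y^2+\frac{2X^3}{c_0^2\delta}.$$

To check this, consider the cases $Y\le\delta$, $X\le c_0Y$, and the remainder. Substitute $X=|\Delta v|$ and $Y=|\Delta z|$. The first three terms contribute less than $0.3w$, so

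$$\mathcal T(|\Delta v|^3)\ge c\delta w.$$

**Contradiction.** By (15), each of $n/100$ gates per layer gains at least $c\delta w/n$. The total gain is at least $cT_2\delta w$. But

$$\frac{T_2\delta}\gamma\ge\frac{c\,T_1^{3/2}\omega}{\vartheta^2\Lambda^2\sqrt\gamma}\ge\frac{c\sqrt\vartheta}{\Lambda^2}\to\infty,$$

which contradicts (12). ∎

## 7. Proof of the gate-support law

### 7.1 Upper bounds

Begin a stage with $\lceil\Lambda^4/\rho\rceil$ layers. Then run $\lceil\Lambda/\gamma\rceil$ cycles of length $T_1+T_2$. This fits within the allowed stage length.

Start each cycle with $z=v$ and $e=0$. After $T_1$ layers, let $U$ be spanned by the top $k$ left singular vectors of the frozen map. By Proposition 9 and Lemma 10, the component of $v$ orthogonal to $U$ has expected width $\lesssim\vartheta^{-3}\bar w$. Restart $z$ as the projection of $v$ onto $U$.

Apply Markov's inequality to the right side of (11) with $T=T_2$. Outside an event of probability $1/\vartheta$, either $w<\bar w/\vartheta$ or Proposition 11 applies. Using (9) in the other cases,

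$$\mathbb Ew_{\rm end}\le(1-\gamma)\mathbb Ew_{\rm start}+C\gamma\bar w/\vartheta.$$

The stage therefore ends with $\mathbb Ew\le C\bar w/\vartheta$. With probability $1-o(1)$, it has not been killed, $r\le\vartheta\rho$, and $w\le\bar w/(2\Lambda\sqrt\vartheta)$. After rescaling $u$, a new stage can begin with any admissible parameter of at least $\omega/\sqrt\vartheta$.

Let $\ell=n^{\beta+o(1)}$ and take $\eta$ small in terms of $\beta$. Starting from Proposition 6, $O(1/\eta)$ stages bring the parameter to $\omega=\vartheta^{33}\ell^{-3/2}$. Their total length $T$, including the final stage, is less than $\ell$.

The cone $\mathcal C_\ell$ is contained in the image of $\mathbb R^n$ under its last $T$ layers. Since $\eta$ is arbitrary, with probability $1-o(1)$,

$$p_\ell\le n^{1/2+o(1)}\ell^{-3/2},\qquad\operatorname{diam}\mathcal C_\ell\le n^{o(1)}/\ell. \tag{17}$$

This proves Theorem 1(b) and the upper bound in (a).

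The first bound also holds for $\mathbb Ep_\ell$. Split the layers into $\lceil\Lambda^2\rceil$ blocks. Whatever the past, each block brings $p$ below that level with probability at least $1/2$. Now apply optional stopping to Lemma 4(a). Since $\mathbb Ep_\ell$ is nonincreasing, the second half of Corollary 2 follows.

### 7.2 Lower bounds

Start a stage at the input layer with the ball $\{v\perp u:|v|\le\omega/\Lambda\}$ and with $z=v$. For $t\le T_1$, Proposition 9 gives $\mathbb Ew(e_t)\lesssim\vartheta^{-3}\bar w$.

Overwhelmingly, $A_t$ changes the length of each vector in a fixed orthonormal basis of $u^\perp$ by a factor $1+o(1)$. Unless the stage has been killed,

$$w(z_t)=\frac\omega\Lambda\,\mathbb E_g|A_t^\top g|\ge\frac{c\,\omega}\Lambda\|A_t\|_F\ge\frac{c\bar w}\Lambda.$$

Since $w_t\ge w(z_t)-w(e_t)$, we obtain $w_t\ge c\bar w/\Lambda$ with probability $1-o(1)$. The error probability is uniform in $t\le T_1$.

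For $\beta\ge1/3$, take $\omega=(\vartheta^8\ell)^{-3/2}$. Lemma 4(b) gives $p_{\ell-1}\ge n^{1/2-o(1)}\ell^{-3/2}$. Binomial concentration gives the required lower bound on $N_\ell$.

For smaller depths, take $\omega=\vartheta/\sqrt n$, so that $T_1\ge n^{1/3}\vartheta^{-8}$. On the event above, a fresh gate fails to switch on this ball with probability at most $Ce^{-c\vartheta^2/\Lambda^2}$. This completes Theorem 1(a) and Corollary 2. It also shows that most of the first $T_1$ layers switch completely, so $\sum_jN_j\ge n^{4/3-o(1)}$.

### 7.3 Switching stops

**Lemma 12.** *If $p\le n^{-0.6}$, then one layer later $\mathbb E\sqrt{p'}\le(1-c/n)\sqrt p$.*

*Proof.* Assume $p>0$. All angles in the cone are at most $\pi p$. So it has coordinates $u+v$ with $|u|=1$ and $w\asymp p$.

Put $h=c_1/\sqrt n$, with $c_1$ small enough that $a$ and $(1+h)a$ are within total variation distance $0.1$. Regard $p'$ as a function of $a$, holding $W|_{u^\perp}$ fixed.

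Overwhelmingly, $\|Wv\|_\infty\lesssim p$ for every $v$. Scaling $a$ by $1+h$ therefore changes $d(Wv)$ in $\lesssim np+1$ coordinates, by $\lesssim hp$ each. So $w(Pd)$ changes by $o(hp\sqrt n)$. Also $|\alpha-1|\lesssim p$, the projection $P$ is unchanged, and $|\sigma(a)|$ is multiplied by $1+h$. Lemma 4(b) gives

$$p'((1+h)a)=\frac{p'(a)}{1+h}+o(hp).$$

These two values cannot both lie within $hp/4$ of $p$. Hence $\mathbb P(|p'/p-1|>h/4)\ge0.4$. Using $\mathbb Ep'\le p$,

$$2\,\mathbb E\sqrt{p'/p}=1+\mathbb E(p'/p)-\mathbb E\big(\sqrt{p'/p}-1\big)^2\le2-c/n.\qquad∎$$

Let $t_1$ be the first time that $p\le n^{-0.8}$, and let $t_2$ be the next time that $p>n^{-0.6}$. By (17) with $\beta=0.9$, the variable $t_1/n$ has a geometric tail from any initial cone. Thus $\mathbb Ee^{c_2t_1/n}\le2$ for a small constant $c_2$.

Between $t_1$ and $t_2$, Lemma 12 makes $e^{2c_2t/n}\sqrt{p_t}$ a supermartingale. In particular,

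$$\mathbb E\big[e^{c_2(t_2-t_1)/n};\,t_2<\infty\mid\mathcal F_{t_1}\big]\le n^{-0.1}.$$

Let $S_L$ be the supremum of $\mathbb E\sum_{t\le L}e^{c_2t/n}\sqrt{p_t}$ over initial cones. Restarting at $t_2$ gives $S_L\le Cn+2n^{-0.1}S_L$. Hence

$$\mathbb Ep_t\le Cne^{-c_2t/n}.$$

Summing shows that, with probability $1-o(1)$, no gate switches beyond depth $Cn\log n$.

Finally, use the expectation form of (17), with monotonicity on a finite grid of exponents. The layers up to $n^{0.9}$ contribute at most $n^{4/3+o(1)}$ switching gates in expectation. The remaining layers contribute at most $n^{1.15+o(1)}$. Markov's inequality proves Theorem 1(c). ∎

## 8. Consequences for pilots and continuation

**Corollary 13.** *For the network (1), each statement holds with probability tending to one.*

*(a) For every $L$, some circuit of $n^{7/3+o(1)}$ arithmetic and ReLU operations computes $x_L$ exactly on all of $\mathbb R^n$.*

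*(b) Fix $0<\beta<1$ and polynomially many inputs, chosen independently of the weights. At depth $\lfloor n^\beta\rfloor$, at most $n^{1-\beta+o(1)}$ gates take both signs on those inputs.*

*Proof.* (a) Group consecutive layers into $n^{1/3+o(1)}$ blocks, each with at most $2n$ switching gates. Within a block, every preactivation and output is linear in the block's input and the outputs of its switching gates. Each block therefore costs $O(n^2)$ operations.

(b) Normalize the nonzero pilot states entering the layer. By (17), their preactivations overwhelmingly differ by at most $n^{-\beta+o(1)}$. A gate can then change sign only if its value at one fixed pilot state is that small. ∎

At depth $\sqrt n$, for example, a pilot witnesses at most $n^{1/2+o(1)}$ of the $n^{3/4+o(1)}$ switching gates. This is consistent with the accuracy measured in [1], because a gate that switches only on a tiny set of inputs may barely affect a Gaussian mean.

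## 9. Limitations and next questions

1. **Asymptotic scope.** The factors $n^{o(1)}$ are not optimized. The theorem makes no numerical prediction at width 256 and depth 32.
2. **Model.** The proof uses square Gaussian layers, ReLU and zero biases.
3. **Finding the circuit.** Corollary 13(a) is an existence statement. We have no polynomial-time certificate that a given gate never switches.
4. **Other representations.** The count is sharp for replacing gates by linear maps. It is not a lower bound for every circuit computing the same function.

## 10. Conclusion

A square, bias-free random ReLU network passes through three regimes, with boundaries determined up to factors $n^{o(1)}$. Until depth $n^{1/3}$, a typical layer is fully nonlinear. Between depths $n^{1/3}$ and $n$, about $(n/\ell)^{3/2}$ gates per layer switch. After depth $n$, the network is exactly linear on everything that reaches it.

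> **Design rule.** Use observed gate support for typical inputs. For exactness on every input, budget for polynomially more gates per layer.

**LLM disclosure.** An AI system (Claude) developed these proofs and wrote this paper. No experiments or computer calculations were used.
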